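# Backward Stable Hermite Interpolation on Arbitrary Real Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a function value and any number of consecutive derivatives are prescribed at each point of a real grid, giving $N$ real items of data in all. We show how to evaluate the Hermite interpolant at any real point in a backward stable manner. The method stores the divided difference table of the sorted grid, which takes $\mathcal O(N^2)$ operations and memory. Each evaluation then takes $\mathcal O(N)$ operations and follows a path through the table that depends on the evaluation point. In the standard model of rounded arithmetic, with unit round-off $u\le 1/(100N^2)$, each Taylor coefficient in the data is perturbed by at most $13Nu$ times the sum of its own magnitude and a scaled magnitude of the preceding coefficient. No algorithm in that model can dispense with the second term. In contrast, at Chebyshev points of multiplicity $n$, both barycentric forms can amplify relative errors in their weights by a factor exponential in $n$, although the problem is well conditioned uniformly in $n$.

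## 1. Introduction

The cubic $p$ that matches a function $f$ and its derivative at $\pm1$ has several Newton forms. Two of them are

$$
\begin{aligned}
p(x)&=f[1]+(x-1)\Bigl(f[-1,1]+(x+1)\bigl(f[-1,1,1]+(x-1)f[-1,-1,1,1]\bigr)\Bigr),\\
p(x)&=f[1]+(x-1)\Bigl(f[1,1]+(x-1)\bigl(f[-1,1,1]+(x+1)f[-1,-1,1,1]\bigr)\Bigr).
\end{aligned}
$$

All the coefficients come from one table, built on the sorted list $-1,-1,1,1$. The method of this paper uses the first expression for $0\le x<1/3$ and the second for $1/3\le x<1$. We prove that a choice of this kind, made by a simple rule for each $x$, makes Newton's formula stable on every real grid.

In the general problem, real grid points $z_1<\dots<z_K$ have multiplicities $n_1,\dots,n_K$, and $N=n_1+\dots+n_K$. The data are real numbers $c_{k,r}$ with $0\le r<n_k$. The Hermite interpolant is the polynomial $p$ of degree less than $N$ with $p^{(r)}(z_k)/r!=c_{k,r}$. We write
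$$p(x)=\sum_{k,r}c_{k,r}L_{k,r}(x),$$
which defines the cardinal polynomials $L_{k,r}$.

Throughout, we use the standard model of rounded arithmetic [9]. Each operation commits a relative error of magnitude at most $u$. Inputs and comparisons are exact, and there is no overflow or underflow.

**Barycentric forms.** Let $\Omega_k(t)=\prod_{j\ne k}(t-z_j)^{n_j}$. The barycentric weights $w_{k,j}$ are the Taylor coefficients of $1/\Omega_k$ at $z_k$. Put
$$\mathcal B(c,w;x)=\sum_{k=1}^K\Omega_k(x)\sum_{r+j<n_k}c_{k,r}\,w_{k,j}\,(x-z_k)^{r+j}.$$
The first barycentric form of $p(x)$ is $\mathcal B(c,w;x)$. The second is $\mathcal B(c,w;x)/\mathcal B(\mathbf 1,w;x)$, where $\mathbf 1$ denotes the data of the constant function $1$ [2, 16].

For Lagrange interpolation, Higham [10] proved that the first form is backward stable. For Hermite interpolation, Sadiq and Viswanath [15] found good accuracy in experiments with derivatives of high order and recommended the second form. They explained the stability only in part, and identified errors in the weights as the main obstacle to a full analysis. Later authors describe the barycentric forms as reliable when the multiplicities are not too large [1, 19]. We know of no method with a proved backward error bound, polynomial in $N$, for all real grids and all multiplicities.

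**A stable Newton form.** Algorithm 1 of Section 2 is such a method. Let
$$\sigma_k=\sum_{j\ne k}\frac{n_j}{|z_j-z_k|},\qquad c_{k,-1}=0.$$

**Theorem 1.** *Let the grid, the data and $x$ be real, and let $N^2u\le1/100$. Algorithm 1 uses at most $3N^2/2$ arithmetic operations to build a table that does not depend on $x$. It then uses at most $6N$ arithmetic operations and $\mathcal O(N)$ comparisons to compute a value $\hat p(x)$ such that*
$$\hat p(x)=\sum_{k,r}(c_{k,r}+\Delta c_{k,r})L_{k,r}(x),\qquad |\Delta c_{k,r}|\le 13Nu\,\bigl(|c_{k,r}|+2\sigma_k|c_{k,r-1}|\bigr).\tag{1.1}$$

As in Higham's theorem, the perturbations depend on $x$. If every $n_k$ is $1$, the second term is absent and the bound has the same order as his. Section 5 shows that the second term cannot be dropped in general.

The factor $\sigma_k$ converts between derivatives of consecutive orders. If $\rho$ is at most the distance from $z_k$ to the nearest other grid point, then $\sigma_k\rho\le N$. Thus (1.1) implies
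$$\sum_r|\Delta c_{k,r}|\rho^r\le13N(2N+1)u\sum_r|c_{k,r}|\rho^r.$$

**Chebyshev points.** The barycentric forms do not have this property, even on the grid used in [15].

**Theorem 2.** *Let $K\ge2$, $h=\pi/(2K)$, $z_k=-\cos((2k-1)h)$ and $n_1=\dots=n_K=n$. Put $\|c\|=\sum_r h^r\max_k|c_{k,r}|$.*

*(a) For $-1\le x\le1$ and $0\le r<n$,*
$$\sum_k|L_{k,r}(x)|\le(15+2\pi\log K)\,h^r.$$
*If $N^2u\le1/100$, Algorithm 1 satisfies $|\hat p(x)-p(x)|\le13Nu\,(15+2\pi\log K)\|c\|$ on $[-1,1]$.*

*(b) For each of the two barycentric forms, there are data with $\|c\|=1$ and weights with relative errors at most $u$ for which that form, evaluated exactly at $x=1$, has error at least*
$$\frac{u\,\rho_K^{\,n}}{32\sqrt n}.$$
*Here $\rho_K=1/|T_K(2z_K-1)|>1.4$, where $T_K$ is the Chebyshev polynomial, and $\rho_K\to|\sec(\pi/\sqrt2)|=1.65\ldots$ as $K\to\infty$.*

Thus weights accurate to working precision do not suffice to make either form stable. For fixed $n$, bounds of the order given in part (a), and better ones when $n-r$ is even, are due to Szabados [18]. What we need is that the constants do not depend on $n$.

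**Earlier work on the Newton form.** The usual remedy for the instability of the Newton form is a fixed Leja ordering [14]. Krogh [12] takes the points in order of distance from $x$. Carnicer, Khiar and Peña [5] analyze orderings of that kind for equidistant points. Section 2 shows that ordering by distance can fail on other grids.

The sign pattern of the table on a sorted grid has long been used in error analysis [8, 9, 17]. For distinct points, de Camargo studied backward stable implementations of Newton's formula [3], and proved that Neville's algorithm on a sorted grid is backward stable [4]. Neville's algorithm costs $\mathcal O(N^2)$ operations per evaluation.

The new ingredients here are the balancing rule of Section 2 and Lemma 5, which controls the effect of all rounding errors committed in one column of a confluent table.

## 2. The balanced Newton form

Let $y_1\le\dots\le y_N$ list the grid points with their multiplicities, and set $y_0=-\infty$, $y_{N+1}=+\infty$. A *window* is an interval of indices $U=[i,j]\subseteq[1,N]$, and its *order* is $j-i$. It is *proper* if $y_i<y_j$, and then its width is $|U|=y_j-y_i$. We write
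$$\omega_U(t)=\omega_{i,j}(t)=\prod_{l=i}^j(t-y_l),\qquad \omega=\omega_{1,N},$$
with empty products equal to $1$.

Functions need only be smooth near the grid points, and we identify functions that have the same data. The divided difference of $f$ at $y_i,\dots,y_j$ is now written $f[U]$ or $f[i,j]$. The interpolant at those points is $H_Uf$, and $H=H_{[1,N]}$. We say that $f$ *vanishes on* $U$ if $H_Uf=0$. For proper windows,
$$f[i,j]=\frac{f[i+1,j]-f[i,j-1]}{y_j-y_i}.\tag{2.1}$$
For the other windows, $f[U]$ is an item of data.

Fix a real $x$ that is not a grid point, and put $R_Uf=Hf(x)-H_Uf(x)$, with $H_\emptyset=0$. Let $\emptyset=W_0\subset W_1\subset\dots\subset W_N=[1,N]$ be a chain of windows in which $W_s$ has $s$ elements. Newton's formula gives
$$R_{W_s}f=\sum_{l=s+1}^N f[W_l]\,\omega_{W_{l-1}}(x).\tag{2.2}$$
Every such chain takes its coefficients from the same table.

We build the chain from the outside in, discarding one end point at a time. Define $A_0=B_{N+1}=0$ and
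$$A_i=\sum_{l\le i}\frac1{x-y_l}\quad(y_i<x),\qquad B_j=\sum_{l\ge j}\frac1{y_l-x}\quad(y_j>x).$$
Set $A_i=+\infty$ if $y_i>x$, and $B_j=+\infty$ if $y_j<x$. From the window $[a,b]$ we discard $a$ if $A_a\le B_b$, and $b$ otherwise.

The motivation is easiest to see for distinct points. Discarding the points outside $[a,b]$ multiplies the cardinal polynomial of $y_k$, $a\le k\le b$, by
$$\prod_{l\notin[a,b]}\frac{y_k-y_l}{x-y_l}\le\exp\bigl((y_k-x)(A_{a-1}-B_{b+1})\bigr).$$
The rule keeps the two sums in the exponent in balance.

**Algorithm 1.** Balanced Newton interpolation

```
function Table(y, c)
    for s = 0,...,N-1 and i = 1,...,N-s
        j = i+s
        if y_i = y_j = z_k then d[i,j] = c[k,s]
        else d[i,j] = (d[i+1,j] - d[i,j-1]) / (y_j - y_i)

function Evaluate(x)
    if x = z_k for some k then return c[k,0]
    compute A_1,...,A_N and B_N,...,B_1 as running sums
    a = 1;  b = N;  v = 0
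    while a <= b
        if A_a <= B_b then v = d[a,b] + (x - y_a)*v;  a = a+1
        else               v = d[a,b] + (x - y_b)*v;  b = b-1
    return v
```

The loop is Horner's rule for (2.2) with $s=0$. Each of the at most $N(N-1)/2$ proper windows costs three operations. The running sums and the loop cost at most $3N$ operations each. This gives the counts in Theorem 1.

*Remark.* Taking the nearest points first is not enough. Let the grid be $-2,\frac12,1$ with multiplicities $M,1,M$, let $x=0$, and let the only nonzero item of data be $c_{2,0}=1$. Then $p(0)=(8/5)^M$, but the nearest-first Newton series passes through the partial sum $2^M$.

From now on, bounds for Algorithm 1 assume $N^2u\le1/100$. Put $\lambda=(1-u)^{-2N-2}$. Then $\lambda^{-N}\ge1-4N^2u\ge0.96$, so that $e\lambda^N\le3$. Call a window $[a,b]$ *balanced* if
$$y_{a-1}<x<y_{b+1},\qquad A_{a-1}\le\lambda B_b,\qquad B_{b+1}\le\lambda A_a.\tag{2.3}$$
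This definition is symmetric under reflection of the real line.

Every window visited by the algorithm in rounded arithmetic is balanced. Indeed, $A_a$ and $B_b$ are never both infinite, so the sum belonging to a discarded index is finite. This gives the first condition. Each finite sum has positive terms, and each term suffers at most $N+1$ roundings. When $a-1$ was discarded, the right end of the window was some $b'\ge b$. Hence $A_{a-1}\le\lambda B_{b'}\le\lambda B_b$. The third condition follows in the same way.

Balance enters the analysis through the following lemma. Here and later, the $E_l$ are independent exponential random variables with mean $1$.

**Lemma 3.** *Let $t_1\le\dots\le t_M$ be real numbers different from $x$, with $1\le M\le N$. Let $P$ be the value at $x$ of the polynomial that interpolates the step function $1_{t>x}$ at these points, counted with multiplicity. Then*
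$$P=\mathbb P\Bigl(\sum_l\frac{E_l}{t_l-x}>0\Bigr).$$
*If $\sum_{t_l<x}(x-t_l)^{-1}\le\lambda\sum_{t_l>x}(t_l-x)^{-1}$, then $1/3\le P\le1$.*

*Proof.* The identity is clear if all the points lie on one side of $x$. Otherwise $t_1<x<t_M$. Since exponential variables are memoryless, $E_1/(t_1-x)+E_M/(t_M-x)$ is distributed as a mixture of its second summand, with weight $(x-t_1)/(t_M-t_1)$, and its first summand, with the complementary weight. The probability therefore satisfies Neville's recurrence, as does $P$. Induction on $M$ proves the identity.

For the inequality, let $X$ be the random sum with its negative terms divided by $\lambda$. Then $\mathbb EX\ge0$. A convolution of log-concave functions is log-concave [13], so $S(v)=\mathbb P(X>v)$ is log-concave. Since $S(X)$ is uniform on $(0,1)$, Jensen's inequality gives
$$\log S(0)\ge\log S(\mathbb EX)\ge\mathbb E\log S(X)=-1.$$
The density of $E_l/\lambda$ is at most $\lambda$ times that of $E_l$. Hence $P\ge S(0)\lambda^{-M}\ge1/3$. ∎

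The memoryless argument is that of the gladiator game of Kaminsky, Luks and Nelson [11]. The bound $S(\mathbb EX)\ge1/e$ is the familiar log-concave form of Grünbaum's inequality [7].

## 3. Propagation of errors in the table

An error in one entry of the table spreads like the divided differences of a truncated product, of the kind familiar from spline theory. For a proper window $V=[i,j]$, choose $\eta\in(y_i,y_j)$ that is not a grid point, and put
$$g_V^+=|V|\,\omega_{i+1,j-1}\,1_{t>\eta},\qquad g_V^-=-|V|\,\omega_{i+1,j-1}\,1_{t<\eta}.$$
The data of these functions do not depend on $\eta$, because the product vanishes to full multiplicity at every grid point in $(y_i,y_j)$. By counting zeros, $g_V^+$ vanishes on $[1,j-1]$ and $g_V^-$ vanishes on $[i+1,N]$. Their difference is a polynomial of degree $j-i-1$. We omit the superscript in expressions that annihilate this polynomial.

For a window $U\supseteq V$, define
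$$\Gamma(V,U)=\sum\frac1{|V_1|\,|V_2|\cdots|V_\nu|}.$$
The sum is over chains of windows $V=V_0\subset V_1\subset\dots\subset V_\nu=U$ that grow by one index at each step. Thus $\Gamma(V,V)=1$. Set $\Gamma(V,U)=0$ if $U$ does not contain $V$.

Let $m$ be the number of indices $l$ with $y_l<x$. Then $\omega_{i,j}(x)$ has sign $(-1)^{j-m}$ whenever $i-1\le m\le j$. Statements about signs will always allow the value zero.

**Lemma 4.** *Let $V=[i,j]$ be proper.*

*(a) If $U=[i',j']$ has order at least $j-i$, then $g_V[U]=(-1)^{j'-j}\Gamma(V,U)$.*

*(b) If $x<y_j$, then $Hg_V^+(x)$ has sign $(-1)^{j-m-1}$. If $x>y_i$, then $Hg_V^-(x)$ has sign $(-1)^{j-m}$.*

*Proof.* If $U$ does not contain $V$, one of $g_V^\pm$ vanishes on $U$. Next, $g_V^+[i,j-1]=0$ and
$$g_V^+[i+1,j]=(g_V^+-g_V^-)[i+1,j]=|V|,$$
so $g_V[V]=1$. All windows containing $V$ are proper, and (a) follows from (2.1) by induction.

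For (b), use the Newton expansions in increasing and decreasing order:
$$Hg_V^+(x)=\sum_{j'\ge j}g_V[1,j']\,\omega_{1,j'-1}(x),\qquad Hg_V^-(x)=\sum_{i'\le i}g_V[i',N]\,\omega_{i'+1,N}(x).$$
Under the stated conditions on $x$, part (a) shows that every term has the stated sign. ∎

We come to the central estimate. It bounds a sum of absolute values over an entire column of the table, with a loss of only a factor $2$.

**Lemma 5.** *Let $W$ be a balanced window with $s$ elements, and let $V=[i_0,j_0]$ be a proper window of order at most $s$. With $U$ ranging over the proper windows of order $s$,*
$$R_Wg_V=\sum_Ug_V[U]\,R_Wg_U,\tag{3.1}$$
*and*
$$\sum_U\Gamma(V,U)\,|R_Wg_U|\le\begin{cases}2\,|Hg_V^+(x)|&\text{if }x<y_{j_0},\\[2pt]2\,|Hg_V^-(x)|&\text{if }x>y_{i_0}.\end{cases}\tag{3.2}$$

*Proof.* By reflection we may assume $x<y_{j_0}$. Write $W=[a,b]$, $\varphi=g_V^+$ and $\epsilon=(-1)^{j_0-m-1}$. Choose a cut $\eta$ with $\max(x,y_{i_0})<\eta<y_{j_0}$ that is not a grid point. Only windows $U\supseteq V$ contribute to the sums, and the same $\eta$ serves for all of them.

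*Step 1: an expansion.* A window $U=[i,j]$ of order $s$ satisfies exactly one of $j>b$ and $i<a$. Call it *right* in the first case and *left* in the second. Then $g_U^+$ vanishes on $W$ if $U$ is right, and $g_U^-$ vanishes on $W$ if $U$ is left. Consider
$$q=\varphi-\sum_{\text{right}}\varphi[U]\,g_U^+-\sum_{\text{left}}\varphi[U]\,g_U^-.\tag{3.3}$$
By Lemma 4(a), the divided differences of $q$ vanish on proper windows of order $s$. They also vanish on non-proper windows of order at least $s$, since $q$ is piecewise a polynomial of degree less than $s$. By (2.1), all its divided differences of order at least $s$ vanish.

Thus $q$ has the data of a polynomial of degree less than $s$, and we identify it with that polynomial. Since the two sums vanish on $W$, we have $q=H_W\varphi$. Applying $R_W$ to (3.3) gives (3.1).

*Step 2: separating the sums.* Multiplying (3.3) by $1_{t>\eta}$ and by $1_{t<\eta}$ gives
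$$\sum_{\text{right}}\varphi[U]\,g_U^+=\varphi-q\,1_{t>\eta},\qquad\sum_{\text{left}}\varphi[U]\,g_U^-=-q\,1_{t<\eta}.$$
For a contributing right window, $x<y_j$ and $R_Wg_U=Hg_U^+(x)$. By Lemma 4, $\varphi[U]R_Wg_U$ has sign $\epsilon$. For a left window, $y_i\le y_{a-1}<x$ and $R_Wg_U=Hg_U^-(x)$, and the corresponding sign is $-\epsilon$. Also $H\varphi(x)$ has sign $\epsilon$. Therefore
$$
\begin{aligned}
\sum_{\text{right}}\Gamma(V,U)|R_Wg_U|&=|H\varphi(x)|-\epsilon\,H(q\,1_{t>\eta})(x),\\
\sum_{\text{left}}\Gamma(V,U)|R_Wg_U|&=\epsilon\,q(x)-\epsilon\,H(q\,1_{t>\eta})(x).
\end{aligned}\tag{3.4}
$$

*Step 3: using balance.* We claim that $q$ is a sum, possibly empty, of multiples of products $\omega_{i,j-1}$ with $i\le a$ and $j_0\le j\le b$, and that each term has sign $\epsilon$ at $x$.

If $a\le i_0$, Newton's formula gives
$$q=\sum_{j=j_0}^b\varphi[a,j]\,\omega_{a,j-1}.$$
The signs follow from Lemma 4(a) and $a-1\le m\le j_0-1$. If $a>i_0$, then $g_V^-$ vanishes on $W$, so $q=|V|\,\omega_{i_0+1,j_0-1}$. In this case $b\ge i_0+s\ge j_0$ and $i_0\le m\le j_0-1$. The claim holds in both cases.

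For each such product, $H(\omega_{i,j-1}1_{t>\eta})$ equals $\omega_{i,j-1}$ times the interpolant of $1_{t>\eta}$ at the remaining points, namely the $y_l$ with $l<i$ or $l\ge j$. Indeed, that polynomial has degree less than $N$ and has the required data.

The points with $l<i$ lie to the left of $x$, and those with $l\ge j$ lie to the right of $\eta$. On the remaining points, therefore, $1_{t>\eta}$ agrees with $1_{t>x}$. By (2.3),
$$A_{i-1}\le A_{a-1}\le\lambda B_b\le\lambda B_j.$$
Lemma 3 shows that the interpolant of the step function has its value at $x$ in $[1/3,1]$. Since the terms of $q(x)$ share the sign $\epsilon$, we obtain
$$\epsilon\,H(q\,1_{t>\eta})(x)=P\,|q(x)|\qquad\text{for some }P\in[1/3,1].$$

The first line of (3.4) is nonnegative, so $P|q(x)|\le|H\varphi(x)|$. The two lines add up to
$$|H\varphi(x)|+(1-2P)|q(x)|\le|H\varphi(x)|+P|q(x)|\le2|H\varphi(x)|.\qquad∎$$

## 4. Proof of numerical stability

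We first obtain a forward error bound in terms of a majorant of $|L_{k,r}(x)|$, and then convert it to (1.1).

Say that a grid point is *beyond* $z_k$ if $z_k$ lies strictly between it and $x$. Let $\psi_{k,r}$ equal $(t-z_k)^r$ near the grid points beyond $z_k$, and zero near the others. Let $\varphi_{k,r}$ be the same, except that it equals $(t-z_k)^r$ near $z_k$ as well. Then $\varphi_{k,r}-\psi_{k,r}$ has the data of $L_{k,r}$. Define
$$\Lambda_{k,r}=|H\varphi_{k,r}(x)|+|H\psi_{k,r}(x)|\ge|L_{k,r}(x)|,\qquad\kappa=\sum_{k,r}|c_{k,r}|\,\Lambda_{k,r}.$$

Suppose $z_k$ occupies the indices $\alpha,\dots,\beta$. The datum $c_{k,r}$ is used directly in at most two proper entries of the table. Their windows, both of order $r+1$, are
$$V'_{k,r}=[\alpha-1,\alpha+r]\quad(k>1),\qquad V''_{k,r}=[\beta-r,\beta+1]\quad(k<K).$$
Suppressing the indices $k,r$, we have
$$
\begin{aligned}
\varphi&=g^+_{V'}/|V'|,&\psi&=g^+_{V''}/|V''|&&\text{if }x<z_k,\\
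\varphi&=-g^-_{V''}/|V''|,&\psi&=-g^-_{V'}/|V'|&&\text{if }x>z_k.
\end{aligned}\tag{4.1}
$$
When a window is missing, the corresponding function is either $0$ or the polynomial $(t-z_k)^r$. In each line of (4.1), the truncated products satisfy the matching hypothesis of (3.2).

**Proposition 6.** *If $N^2u\le1/100$, then $|\hat p(x)-p(x)|\le13Nu\,\kappa$.*

*Proof.* Let $W_N\supset\dots\supset W_1$ be the windows actually visited in rounded arithmetic. They are balanced. Put $W_0=\emptyset$ and $R_s=R_{W_s}$.

*Exact remainders.* If $r\ge s$, then $L_{k,r}$ vanishes on $W_s$, so $|R_sL_{k,r}|\le\Lambda_{k,r}$. If $r<s$, then (4.1) and Lemma 5 give $|R_sL_{k,r}|\le2\Lambda_{k,r}$. A function belonging to a missing window is annihilated by $R_s$ in this case. Hence
$$|R_s\,p|\le2\kappa\qquad(0\le s<N).\tag{4.2}$$

*A majorant for the table.* Let $\bar d_U$ be the table obtained from the data $|c_{k,r}|$ when the minus sign in the numerator of (2.1) is replaced by a plus sign. Unwinding this recurrence gives, for proper $U$,
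$$\bar d_U=\sum_{k,r}|c_{k,r}|\left(\frac{\Gamma(V'_{k,r},U)}{|V'_{k,r}|}+\frac{\Gamma(V''_{k,r},U)}{|V''_{k,r}|}\right),$$
with missing windows omitted. We claim that for $1\le l<N$ and $0\le s<N$,
$$\sum_{V\text{ proper of order }l}\bar d_V\,|R_{\max(l,s)}\,g_V|\le2\kappa.\tag{4.3}$$
For $s\le l$, this follows from the formula for $\bar d$, together with (3.2) and (4.1).

For $s>l$, unwinding the recurrence only as far as order $l$ shows that $\sum_V\bar d_V\Gamma(V,U)\le\bar d_U$ for each proper $U$ of order $s$. By (3.1), the left side of (4.3) is then at most $\sum_U\bar d_U|R_sg_U|$. That sum has just been bounded by $2\kappa$.

*Rounding errors in the table.* Put $\mu=(1-u)^{-3}-1$ and $\Theta=(1+\mu)^N$. For a proper window $V=[i,j]$ of order $l$, the computed entries satisfy
$$\hat d_V=\frac{\hat d_{[i+1,j]}-\hat d_{[i,j-1]}}{|V|}+\varepsilon_V.$$
Each entry takes three operations, so induction gives
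$$|\hat d_V|\le(1+\mu)^l\,\bar d_V,\qquad|\varepsilon_V|\le\mu(1+\mu)^{l-1}\bar d_V.$$
By linearity of the recurrence and Lemma 4(a),
$$\hat d_U=p[U]+\sum_V\varepsilon_V\,g_V[U],$$
where $V$ ranges over the proper windows whose order does not exceed that of $U$.

Define $\hat R_s=\sum_{l>s}\hat d_{W_l}\,\omega_{W_{l-1}}(x)$. Since $W_l$ has order $l-1$, formula (2.2) gives the exact identity
$$\hat R_s=R_s\,p+\sum_{l=1}^{N-1}\ \sum_{V\text{ proper of order }l}\varepsilon_V\,R_{\max(l,s)}\,g_V.$$
By (4.2) and (4.3),
$$|\hat R_s-R_s\,p|\le2\kappa(\Theta-1),\qquad|\hat R_s|\le2\kappa\Theta.\tag{4.4}$$

*Rounding errors in Horner's rule.* The computed result is
$$\hat p(x)=\sum_{l=1}^N\hat d_{W_l}\,\omega_{W_{l-1}}(x)\,\Pi_l,$$
where $\Pi_0=1$ and $|\Pi_{l+1}/\Pi_l-1|\le\mu$. Summation by parts yields
$$|\hat p(x)-\hat R_0|=\Bigl|\sum_{s=0}^{N-1}\hat R_s\,(\Pi_{s+1}-\Pi_s)\Bigr|\le2\kappa\Theta(\Theta-1).$$
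Since $R_0\,p=p(x)$, adding (4.4) with $s=0$ gives
$$|\hat p(x)-p(x)|\le2\kappa(\Theta^2-1)\le\frac{12Nu}{1-6Nu}\,\kappa\le13Nu\,\kappa.\qquad∎$$

It remains to compare $\Lambda_{k,r}$ with the cardinal polynomials.

**Lemma 7.** *If $n_k-r$ is odd, then $\Lambda_{k,r}=|L_{k,r}(x)|$. If $n_k-r$ is even, then*
$$\Lambda_{k,r}\le|L_{k,r}(x)|+2\sigma_k|L_{k,r+1}(x)|.$$

*Proof.* By reflection, assume $x<z_k$. By (4.1) and Lemma 4(b), $H\varphi_{k,r}(x)$ has sign $(-1)^{\alpha+r-m-1}$ and $H\psi_{k,r}(x)$ has sign $(-1)^{\beta-m}$. These statements also hold when a window is missing. The signs are opposite if $n_k-r$ is odd, which proves the first assertion.

For the second assertion we may assume $k<K$, since otherwise $\psi_{k,r}=0$. Write $\psi_r=\psi_{k,r}$, allowing $0\le r\le n_k$. Then $\psi_r[1,j]=0$ for $j\le\beta$. For $j>\beta$,
$$\psi_r[1,j]=F_r[\beta+1,j],\qquad F_r(t)=\frac{(t-z_k)^r}{\omega_{1,\beta}(t)}.$$
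The function $F_r$ is a product of factors $1/(t-y_l)$ with $y_l\le z_k$. Its derivatives therefore alternate in sign on $t>z_k$. It follows that
$$S_r(j)=(-1)^{j-\beta-1}\,\psi_r[1,j]\prod_{l=\beta+1}^j(y_l-z_k)\ge0\qquad(j\ge\beta).$$
Leibniz's rule, applied to $\psi_{r+1}=(t-z_k)\psi_r$, gives
$$S_r(j)-S_r(j-1)=\frac{S_{r+1}(j)}{y_j-z_k},\qquad S_r(\beta)=0.$$

If $n_k-r$ is even, then $r+2\le n_k$. The last identity, with $r+1$ in place of $r$, shows that $S_{r+1}(j)$ is nondecreasing in $j$. Hence
$$S_r(j)=\sum_{l=\beta+1}^j\frac{S_{r+1}(l)}{y_l-z_k}\le\sigma_kS_{r+1}(j).$$
All the terms of $H\psi_r(x)=\sum_{j>\beta}\psi_r[1,j]\,\omega_{1,j-1}(x)$ have one sign, and the same holds for $r+1$. Consequently
$$|H\psi_r(x)|\le\sigma_k|H\psi_{r+1}(x)|\le\sigma_k\Lambda_{k,r+1}=\sigma_k|L_{k,r+1}(x)|.$$
Finally, $\Lambda_{k,r}\le|L_{k,r}(x)|+2|H\psi_r(x)|$. ∎

*Proof of Theorem 1.* At a grid point the algorithm is exact. Elsewhere, Proposition 6 and Lemma 7 give
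$$|\hat p(x)-p(x)|\le\sum_{k,r}b_{k,r}|L_{k,r}(x)|,\qquad b_{k,r}=13Nu\,\bigl(|c_{k,r}|+2\sigma_k|c_{k,r-1}|\bigr).$$
Take $\Delta c_{k,r}=\tau\,b_{k,r}\operatorname{sign}L_{k,r}(x)$, with $\tau\in[-1,1]$ chosen to reproduce the error. ∎

## 5. The form of the backward error

One might hope for a bound $|\Delta c_{k,r}|\le\epsilon|c_{k,r}|$, as in Lagrange interpolation. This is impossible even for cubics. The argument adapts that of Demmel, Dumitriu and Holtz [6], and is a statement about the standard model with real inputs.

By an algorithm we mean a terminating program that uses its inputs, finitely many real constants, exact comparisons, and the four rounded arithmetic operations.

**Proposition 8.** *Let the multiplicities be $1,2,1$, and let $u>0$ and $\epsilon<1$. No algorithm has backward error $|\Delta c_{k,r}|\le\epsilon|c_{k,r}|$ for all real inputs and all admissible rounding errors.*

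*Proof.* Take $z_2=0$ and $c_{2,0}=1$, with all other data zero. The output must vanish exactly when
$$L_{2,0}(x)=\Bigl(1-\frac x{z_1}\Bigr)\Bigl(1-\frac x{z_3}\Bigr)\Bigl(1+\frac x{z_1}+\frac x{z_3}\Bigr)$$
vanishes. Choose $z_1<0<z_3$ algebraically independent over the field generated by the constants, and put $x=-z_1z_3/(z_1+z_3)$. Then $L_{2,0}(x)=0$, and any two of $z_1,z_3,x$ are algebraically independent over that field. Choose the rounding errors algebraically independent over the field generated by the constants and these inputs.

Along the resulting execution, each quantity is a rational function of $z_1,z_3,x$ and the rounding errors. We claim that a quantity, or a sum or difference of two quantities, vanishes at the chosen point only if it vanishes identically.

We use induction along the execution. Products and quotients preserve the property, as does combining a quantity with itself. For a sum or difference of inputs or constants, use pairwise independence. In the remaining case, the later operand has a factor $1+\delta$ that does not occur in the other operand. The sum or difference can then vanish only if both operands vanish, and the induction hypothesis applies.

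With the rounding errors held fixed, nearby inputs therefore follow the same branches. The output is either nonzero at the chosen point or zero throughout a neighborhood of it. Both possibilities contradict the requirement. ∎

The majorant $\Lambda_{k,r}$ has a direct meaning as well. It is much larger than $|L_{k,r}(x)|$ only when $L_{k,r}(x)$ is sensitive to the grid. To see this we use an integral formula, which is also needed in Section 6.

Take a real $\xi\ne z_k$ such that the closed segment from $z_k$ to $\xi$ contains neither $x$ nor another grid point. Let $\chi=\varphi_{k,r}$ if $\xi$ is on the same side of $z_k$ as $x$, and $\chi=\psi_{k,r}$ otherwise. Setting $\chi(x)=0$, the interpolation error formula gives
$$H\chi(x)=-\omega(x)\,\chi[y_1,\dots,y_N,x].$$
This divided difference is the sum of the residues of
$$G(t)=\frac{(t-z_k)^r}{\omega(t)(t-x)}$$
on the side of $\xi$ away from $x$. Since $G(t)=\mathcal O(t^{-2})$,
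$$|H\chi(x)|=\frac{|\omega(x)|}{2\pi}\left|\int_{-\infty}^\infty G(\xi+\mathrm is)\,ds\right|.\tag{5.1}$$

**Proposition 9.** *Multiply by $\tau$ the distances from $z_k$ of all grid points beyond $z_k$, and let $\dot L_{k,r}(x)$ be the derivative of $L_{k,r}(x)$ with respect to $\tau$ at $\tau=1$. Then*
$$\Lambda_{k,r}\le(2N+1)|L_{k,r}(x)|+2|\dot L_{k,r}(x)|.$$

*Proof.* Assume $x<z_k$. By Lemma 7 we may assume that $\nu=n_k-1-r$ is odd. Put
$$X=\frac{E_0}{x-z_k}+\sum_{y_l\ne z_k}\frac{E_l}{y_l-z_k},\qquad C=\frac{\omega(x)}{\Omega_k(z_k)(x-z_k)}.$$
In a vertical strip around $z_k$,
$$\omega(x)G(t)=-C\,(t-z_k)^{-\nu-1}\,\mathbb E\,e^{(t-z_k)X}.$$
Taking the residue at $z_k$, and applying Laplace inversion to (5.1), gives
$$L_{k,r}(x)=\frac{C\,\mathbb EX^\nu}{\nu!},\qquad|H\psi_{k,r}(x)|=\frac{|C|\,\mathbb EX_+^\nu}{\nu!},$$
where $X_+=\max(X,0)$.

Let $Y\ge X_+$ be the sum of the positive terms of $X$. The dilation replaces $Y$ by $Y/\tau$. The derivative of $\mathbb EX^\nu$ therefore has magnitude $\nu\,\mathbb E(YX^{\nu-1})\ge\mathbb EX_+^\nu$.

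The factors of $C$ that depend on $\tau$ are $1+(z_k-x)/(\tau(y_l-z_k))$ for $y_l>z_k$. Each has logarithmic derivative of magnitude at most $1$ at $\tau=1$. Hence
$$|H\psi_{k,r}(x)|\le|\dot L_{k,r}(x)|+N|L_{k,r}(x)|,$$
and the result follows from $\Lambda_{k,r}\le|L_{k,r}(x)|+2|H\psi_{k,r}(x)|$. ∎

## 6. Comparison at the Chebyshev points

We begin by estimating (5.1) on an arbitrary real grid. The function $G$ is the reciprocal of a polynomial with real roots $\zeta_l$, which include $z_k$ and $x$. Thus $G(\xi+\mathrm is)/G(\xi)$ is the characteristic function of $\sum_lE_l/(\zeta_l-\xi)$.

The density of this sum is bounded by the maximum of the density of any one summand, and hence by $\min_l|\zeta_l-\xi|$. Fourier inversion gives
$$|H\chi(x)|\le|\xi-z_k|^r\left|\frac{\omega(x)}{\omega(\xi)}\right|\min\Bigl(1,\frac{|\xi-z_k|}{|\xi-x|}\Bigr).\tag{6.1}$$

*Proof of Theorem 2(a).* The statement is clear at grid points, so let $x=\cos\theta$, $0\le\theta\le\pi$, be any other point. Here $\omega$ is a multiple of $T_K^n$.

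On each side of $z_k$, let $\xi=\cos\vartheta$ be the adjacent extremal point of $T_K$ in $[-1,1]$. Then $\vartheta$ is a multiple of $2h$, $|\xi-z_k|\le h$, and $|\omega(x)|\le|\omega(\xi)|$. By (6.1),
$$|H\chi(x)|\le h^r\min\Bigl(1,\frac{|\xi-z_k|}{|\xi-x|}\Bigr).$$
If $x$ lies between $z_k$ and $\xi$, or equals $\xi$, the minimum is $1$. The bound then follows by applying (6.1) at points that approach $x$ from the side of $z_k$.

Put $D=|\theta-\vartheta|$. We have
$$|\xi-z_k|\le h\sin\vartheta+\frac{h^2}2,\qquad|\xi-x|=2\sin\frac{\theta+\vartheta}2\sin\frac D2\ge\max\Bigl(\frac{D\sin\vartheta}\pi,\frac{2D^2}{\pi^2}\Bigr).$$
If $D\ge2lh$ with $l\ge1$, the ratio of these distances is at most $\pi/(2l)+\pi^2/(16l^2)$. There are two sides of $\theta$, and each extremal point is used at most twice. Therefore
$$\sum_k\Lambda_{k,r}\le4h^r\Bigl(1+\sum_{l=1}^K\Bigl(\frac\pi{2l}+\frac{\pi^2}{16l^2}\Bigr)\Bigr)\le(15+2\pi\log K)\,h^r.$$
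Both assertions follow, the second by Proposition 6. ∎

*Proof of Theorem 2(b).* Put $t=1-z_K=1-\cos h$, and $q_l=t/(1-z_l)$ for $l<K$. Since $T_K'(1)/T_K(1)=K^2$,
$$Q=\sum_{l<K}q_l=K^2(1-\cos h)-1.$$
This quantity increases with $K$, so $0.171<Q<\pi^2/8-1<1/4$.

The Taylor coefficients of $1/\Omega_K$ at $z_K$ satisfy $(-1)^jw_{K,j}>0$. Extending the definition of $w_{K,j}$ to all $j\ge0$, we find
$$\Omega_K(1)\sum_{j\ge0}|w_{K,j}|\,t^j=\frac{\Omega_K(1)}{\Omega_K(z_K-t)}=\prod_{l<K}(1-2q_l)^{-n}=\rho_K^n.$$
In particular $\rho_K\ge e^{2Q}>1.4$. The limit of $\rho_K$ follows from $\arccos(2z_K-1)\sim\pi/(\sqrt2K)$.

Normalize the terms of this series to form a probability distribution on $j$. By logarithmic differentiation, its mean is
$$n\sum_{l<K}\frac{q_l}{1-2q_l}\le\frac{nQ}{1-2Q}\le\frac n2.$$
Markov's inequality now shows that
$$M=\Omega_K(1)\sum_{j<n}|w_{K,j}|\,t^j$$
lies between $\rho_K^n/2$ and $\rho_K^n$.

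For $0\le\delta\le u$, let $\tilde w_{K,j}=w_{K,j}(1-(-1)^j\delta)$, and leave the other weights exact. Then
$$\mathcal B(\mathbf 1,\tilde w;1)=1-\delta M.$$
With $\delta=u$, the first form has error at least $u\rho_K^n/2$ for the constant function $1$.

For the second form, take $c_{k,0}=1$ for $k<K$ and all other data zero. The numerator does not involve the perturbed weights, so the form returns $p(1)/(1-\delta M)$.

These are the data of $\psi_{K,0}$ for $x=1$. Deform the line in (5.1) to the curve $\cos(2h+\mathrm is)$, on which $T_K=-\cosh Ks$. This gives
$$|p(1)|=\frac1{2\pi}\int_{-\infty}^\infty\frac{\sin2h}{(\cosh s-\cos2h)\cosh^nKs}\,ds.$$
We have $\sin2h\ge2/K$. For $|s|\le1/(K\sqrt n)$, we also have $\cosh s-\cos2h\le6/K^2$ and $\cosh^nKs\le\sqrt e$. Hence
$$|p(1)|\ge\frac1{3\pi\sqrt{en}}>\frac1{16\sqrt n}.$$
If $uM<1$, the choice $\delta=u$ gives an error of at least $uM|p(1)|\ge u\rho_K^n/(32\sqrt n)$. If $uM\ge1$, the error is unbounded as $\delta$ increases to $1/M$. ∎

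Sadiq and Viswanath [15] interpolated $1/(1+x^2)$ with $K=512$ and $n=48$ in double precision. They observed errors of about $10^{-7}$ in the first form at $\pm1$, and attributed them to the sensitivity of the interpolant near the end points. For these parameters $u\rho_K^n\approx3\times10^{-6}$, so their observation is consistent with the cancellation found above. For the same example, with the grid and data regarded as exact inputs, Theorem 2(a) bounds the error of Algorithm 1 by $2\times10^{-9}$ on all of $[-1,1]$.

The second form was very accurate in their experiment, and Theorem 2(b) does not contradict that. In the second form, the error in $w_{k,j}$ is multiplied by the difference between $p(x)$ and the Taylor polynomial of degree $n_k-1-j$ at $z_k$. That difference can be extremely small for analytic data. The theorem shows that this protection does not extend to general data.

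Algorithm 1 has costs that the barycentric forms do not. It stores $\mathcal O(N^2)$ numbers. Adding a derivative at an interior point can require $\mathcal O(N^2)$ work, whereas the weights can be updated in $\mathcal O(N)$ operations [15]. Table entries can be very large when $N$ is large, so an implementation should carry a separate integer exponent with each number. We have not run numerical experiments. The proofs use the ordering of the real line throughout, and we have no corresponding result for complex grids.

On real grids with derivatives of high order, we recommend the balanced Newton form when a guarantee of stability is required.
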